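\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bd}{\beta^{(\delta)}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimum Mirror Interpolation and Sparse Recovery\\ at the Cost of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with $n$ observations and $p\ge n$ features, mirror descent with the mirror map $\|\cdot\|_{1+\delta}^{1+\delta}$ selects the interpolant of minimum $\ell_{1+\delta}$ norm.
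For small $\delta$, this interpolant is close to a sparse truth whenever the design has the null space property.
However, the known running times of mirror descent and its variance reduced version depend polynomially on the conditioning of the design, which that property does not control.
We give a preconditioned variance reduced stochastic mirror method that computes the interpolant to relative accuracy $\epsilon$ in $\tO(\delta^{-2}(np+n^{\omega})\log(1/\epsilon))$ arithmetic operations for every design, where $\omega$ is the matrix multiplication exponent.
For fixed $\delta$, this matches the best known cost of dense least squares.
The same cost follows for $\ell_r$ regression with any fixed $r\ge2$.
As an application, we show that every design with the null space property can be preprocessed in $\tO(np+n^\omega)$ operations, after which each sparse vector is recovered in time nearly linear in the size of the design.
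No restricted isometry, eigenvalue or boundedness condition is needed.
\end{abstract}

\section{Introduction}
In high dimensional regression, many parameters fit the data exactly, and the optimization algorithm decides which one is returned.
Mirror descent and stochastic mirror descent return the one that minimizes the mirror map \cite{GLSS,AH}.
Luo, Huo and Mei \cite{LHM} proved this implicit regularization property for variance reduced stochastic mirror descent (VRSMD).
They also showed that the mirror map $\|\cdot\|_{1+\delta}^{1+\delta}$ approximately recovers a sparse truth on $s$-good designs, that is, on designs with the null space property.

Their reason for using VRSMD is speed. Yet their bound for this mirror map is polynomial in the inverse accuracy and in the inverse of the smallest nonzero singular value of the design, and an $s$-good design can be arbitrarily ill conditioned.
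The Euclidean case is much better understood. The minimum $\ell_2$ norm interpolant of any $n\times p$ design costs $\tO(np+n^\omega)$ operations per digit \cite{CW,CLMMPS}, which is the cost of reading the data and solving one $n\times n$ linear system.
It is natural to ask whether a sparsity inducing interpolant costs more.
To our knowledge, the best bounds for sparse recovery on all $s$-good designs come from general purpose solvers, such as the $\tO(np+n^{2.5})$ interior point method of \cite{BLLSSSW}.
For the minimum $\ell_{1+\delta}$ norm interpolant with a small fixed $\delta$, the method of \cite{JLS} solves about $n^{1/3}$ least squares problems.

We show that the cost of least squares suffices. There are two main results:
\begin{itemize}
\item For every design and every $\delta\in(0,1]$, the minimum $\ell_{1+\delta}$ norm interpolant can be computed to relative accuracy $\epsilon$ in $\tO(\delta^{-2}(np+n^\omega)\log(1/\epsilon))$ operations (Theorem \ref{thm:main}). By duality, dense $\ell_r$ regression has the cost of least squares for every fixed $r\ge2$, and so does $\ell_\infty$ regression at any fixed accuracy (Corollary \ref{cor:reg}).
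\item Every $s$-good design can be preprocessed in $\tO(np+n^\omega)$ operations so that any $s$-sparse vector is then recovered to relative accuracy $\xi$ in $\tO(np\log(1/\xi))$ operations. The only other factor in the cost is a function of the null space constant, and the recovery is stable for approximately sparse vectors (Theorem \ref{thm:sparse}).
\end{itemize}

The algorithm makes computational use of the invariant behind implicit regularization: the mirror image of every iterate lies in the row space of the design.
An iterate is therefore described by $n$ numbers. We show how to take preconditioned stochastic steps on these numbers without forming either the iterate or the preconditioned design.

\textbf{Notation}.
The columns of $X\in\R^{n\times p}$ are $X_1,\ldots,X_p$, its null space is $\mathcal N(X)$, and its row space is $\col(X^T)$.
For $M\succeq0$ we write $\|u\|_M=(u^TMu)^{1/2}$.
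The map $\cH_\tau$ sets to zero all entries of a vector that are smaller than $\tau$ in absolute value.
The $\ell_1$ distance from $\beta$ to the set of $s$-sparse vectors is $\sigma_s(\beta)$.
We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $\cO(n^\omega)$ operations; $\omega=2.372$ is allowed \cite{ADVXXZ}.
An operation is an exact real arithmetic operation, a comparison, a power or logarithm, or a uniform random draw.
The symbol $\tO(f)$ stands for $\cO(f\log^C(f/\rho))$, where $\rho$ is the failure probability and $C$ is an absolute constant. In particular, it hides nothing that depends on the entries of the data.

\textbf{Organization}.
Section \ref{sec:alg} presents the problem and the algorithm.
Section \ref{sec:main} states the convergence and complexity results.
Section \ref{sec:further} applies them to $\ell_r$ regression and sparse recovery, and Section \ref{sec:concl} lists open questions.
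Appendix \ref{app:compare} compares the results with earlier work and credits the tools that we use. The remaining appendices contain the proofs.

\section{Formulation and Algorithm}\label{sec:alg}
Subsection \ref{sec:form} introduces the interpolation problem and its dual. Subsection \ref{sec:method} describes the method.

\subsection{Formulation}\label{sec:form}
We observe a design $X\in\R^{n\times p}$ and a response $y\in\R^n$. Throughout, $p\ge\max\{n,2\}$, and $X$ has rank $n$ and no zero column.
For $\delta\in(0,1]$, put
\[
q=1+\delta,\qquad r=1+1/\delta,\qquad \psi(\beta)=\tfrac1q\|\beta\|_q^q,\qquad \phi(t)=\tfrac1r|t|^r .
\]
Then $1/q+1/r=1$ and $r\ge2$. The target is the minimum mirror interpolant
\begin{equation}\label{eq:target}
\bd=\argmin_\beta\{\psi(\beta):X\beta=y\}.
\end{equation}
For $u\in\R^n$, let $\beta(u)=\phi'(X^Tu)$, with $\phi'$ applied entrywise. This is the unique vector with $\nabla\psi(\beta(u))=X^Tu$. The dual objective is
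\[
G(u)=\Phi(u)-\langle y,u\rangle,\qquad \Phi(u)=\tfrac1r\|X^Tu\|_r^r ,
\]
and $-\nabla G(u)=y-X\beta(u)$ is the residual of $\beta(u)$.

\begin{remark}
The assumptions on the rank and the columns lose nothing. Zero columns can be deleted. If the rank is less than $n$, a column basis can be found in $\tO(np+n^\omega)$ operations \cite{CKL}. With $\cO(n^\omega)$ more operations, we project $y$ onto its span and delete the redundant rows. Then \eqref{eq:target} is the least squares solution of the original problem with the smallest value of $\psi$.
\end{remark}

\subsection{Preconditioned VRSMD Algorithm}\label{sec:method}
We first remove the conditioning of $X$. For a probability vector $\mu\in\R^p$ with positive entries, put
\[
a_j=\mu_j^{-1/r}X_j,\qquad A=[a_1,\ldots,a_p],\qquad M_0=\sum_j\mu_ja_ja_j^T ,
\]
so that $\Phi(u)=\sum_j\mu_j\phi(a_j^Tu)$. Lemma \ref{lem:lewis} computes approximate Lewis weights $\mu$, which satisfy
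\begin{equation}\label{eq:lewis}
\mu_j\ge\frac1{3p},\qquad \|a_j\|_{M_0^{-1}}^2\le6n\qquad\text{for all }j .
\end{equation}
We call $P\in\R^{n\times n}$ a \emph{preconditioner for} $M'\succ0$ if it is invertible and $M'\preceq(PP^T)^{-1}\preceq2M'$.

As in SVRG \cite{JZ} and VRSMD \cite{LHM}, there are two loops. The outer loop, Algorithm \ref{alg:outer}, computes the exact residual at a snapshot. The inner loop, Algorithm \ref{alg:inner}, finds a correction in $\cO(n\log p)$ stochastic steps. The correction is scaled by a bound $\Delta$ on the current error, so its noise vanishes as the snapshots converge.

\begin{algorithm}[ht]
\textbf{Input}: $X$, $y$, $\delta\in(0,1]$, accuracy $\epsilon\in(0,\frac12]$, failure probability $\rho\in(0,\frac12]$\;
\textbf{Preprocessing}: with failure probability at most $\rho/2$, compute $\mu$ satisfying \eqref{eq:lewis} and a preconditioner $P_0$ for $M_0$\;
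\textbf{Parameters}: $\epsilon_0=\delta\epsilon^2/4$; $\alpha=10^{-6}\epsilon_0/r^4$ in Option I and $\alpha=10^{-6}/r^2$ in Option II; $S=\lceil\log_2(48n/\epsilon_0)\rceil$; $N=\lceil54/\alpha+24\log(2S/\rho)\rceil$\;
Set $u=0$ and $\Delta=(\sqrt2\,\|P_0^Ty\|_2)^q$\;
\For{phase $=1,\ldots,S$}{
 If $\Delta\le\epsilon_0|G(u)|$, leave the loop. Otherwise set $\lambda=\Delta^{1/r}$\;
 \For{snapshot $=1,\ldots,N$}{
  Compute $g=(8\lambda/\Delta)(y-X\beta(u))$\;
  \textbf{Option I}: set $P=P_0$\;
  \textbf{Option II}: with failure probability at most $1/6$, compute a preconditioner $P$ for $M_0+\lambda^2H_u/\Delta$, where $H_u=\sum_j|X_j^Tu|^{r-2}X_jX_j^T$\;
  Run Algorithm \ref{alg:inner} on $(g,P)$ to get $h$\;
  If $G(u+\alpha\lambda h)<G(u)$, replace $u$ by $u+\alpha\lambda h$\;
 }
 Replace $\Delta$ by $\Delta/2$\;
}
\textbf{Output}: $u$ and $\hat\beta=\beta(u)$.
\caption{Preconditioned VRSMD}\label{alg:outer}
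\end{algorithm}

The difficulty is to run the inner loop in $\tO(np)$ operations in total. Forming the preconditioned design $P^TX$ takes $\cO(pn^{\omega-1})$ operations by block multiplication. Applying $P$ in every step takes $n^2$ operations per step, and writing down the iterate takes $np$ per step. All three are too expensive.

We avoid the first two costs by replacing the preconditioner, in each step, with a random rank one matrix. Let $n'\in[n,2n)$ be a power of two. Take the first $n$ rows of the $n'\times n'$ Walsh--Hadamard matrix, multiply each row by an independent random sign, and call the resulting columns $\chi_1,\ldots,\chi_{n'}$. Each $\chi_i$ is uniform on $\{\pm1\}^n$, and
\begin{equation}\label{eq:frame}
\frac1{n'}\sum_i\chi_i\chi_i^T=I_n .
\end{equation}

We avoid the third cost by sampling one coordinate of the iterate. The sampling probabilities need only a rough approximation of $\theta_t=A^Tz_t$, where $z_0=0,z_1,\ldots,z_T\in\R^n$ are the inner iterates. Put
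\[
\Lambda^2=12n\log(40np),\qquad T=2^{\lceil\log_2(3000\Lambda^2)\rceil},\qquad L=1+\log_2T,\qquad \eta=\frac1{rT},\qquad\tau=\frac1{rL}.
\]
A \emph{dyadic interval} is an interval $(k2^l,(k+1)2^l]\subseteq(0,T]$ with integers $k,l\ge0$. For such an interval $J=(t',t'']$, let $d_J=z_{t''}-z_{t'}$. The binary expansion of $t$ gives a partition $\mathcal D(t)$ of $(0,t]$ into at most $L$ dyadic intervals. Define
\begin{equation}\label{eq:lazy}
\bar\theta_t=\sum_{J\in\mathcal D(t)}\cH_\tau(A^Td_J),\qquad\text{so that}\qquad\|\bar\theta_t-\theta_t\|_\infty\le L\tau=\frac1r .
\end{equation}
We will show that these thresholded increments have $\tO(p)$ nonzero entries altogether, and that hashing the columns of $A$ finds them.

\begin{algorithm}[ht]
\textbf{Input}: $g\in\R^n$ and an invertible $P\in\R^{n\times n}$. If $g=0$, return $0$\;
Set $\bar g=P^Tg/\|P^Tg\|_2$, $\ \Pi=I-\bar g\bar g^T$, $\ B=P\Pi$, $\ h_0=P\bar g/\|P^Tg\|_2$\;
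Draw $\chi_1,\ldots,\chi_{n'}$ and compute all $b_i=B\chi_i$. Set $z_0=m_0=0$\;
\For{$t=0,\ldots,T-1$}{
 Sample $i$ uniformly from $\{1,\ldots,n'\}$\;
 Sample $j$ from $\{1,\ldots,p\}$ with probability $\pi_j\propto\mu_j(|\bar\theta_{t,j}|+1/r)^{r-1}$\;
 Set $\zeta_t=(\mu_j/\pi_j)\,\phi'(a_j^Tz_t)\,a_j$ and update
 \[
 z_{t+1}=z_t+\eta\big(h_0-(b_i^Tm_t)\,b_i\big),\qquad m_{t+1}=m_t+\eta\zeta_t .
 \]
}
\textbf{Output}: $h=rz_T$.
\caption{Inner loop}\label{alg:inner}
\end{algorithm}

\begin{remark}
In terms of $\beta_t=\beta(z_t)$, the update reads
\[
\nabla\psi(\beta_{t+1})=\nabla\psi(\beta_t)+\eta X^Th_0-\eta\,(b_i^Tm_t)\,X^Tb_i .
\]
This is a stochastic mirror step along a random row $b_i^TX$ of the preconditioned design, with a fixed drift. The vector $m_t$ accumulates unbiased estimates of the fitted values $X\beta_0,\ldots,X\beta_{t-1}$. The method thus differs from the original VRSMD of \cite{LHM}, and we claim no new rate for that algorithm.
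\end{remark}

\section{Implicit Regularization at the Cost of Least Squares}\label{sec:main}
We begin with the guarantee for the inner loop. It finds a point of the hyperplane $\langle g,h\rangle=1$ that is small in two norms at once.

\begin{proposition}\label{prop:inner}
Algorithm \ref{alg:inner} has an implementation that always halts within $np\log^{\cO(1)}p$ operations, uniformly in $r\ge2$, and has the following property. Assume \eqref{eq:lewis} and $M:=(PP^T)^{-1}\succeq M_0$. If some $h^*$ satisfies
\[
\langle g,h^*\rangle=1,\qquad\|h^*\|_M\le1,\qquad\|X^Th^*\|_r\le1,
\]
then, with probability at least $1/2$, the output satisfies
\begin{equation}\label{eq:inner}
\langle g,h\rangle=1,\qquad\|h\|_M\le80,\qquad\|X^Th\|_r\le15r .
\end{equation}
\end{proposition}

The outer loop turns this crude approximation into an arbitrarily accurate one.

\begin{theorem}\label{thm:main}
For every $X$ and $y$, with probability at least $1-\rho$, the output of Algorithm \ref{alg:outer} satisfies
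\begin{equation}\label{eq:main}
\|\hat\beta-\bd\|_{1+\delta}\le\epsilon\,\|\bd\|_{1+\delta}
\qquad\text{and}\qquad G(u)\le(1-\epsilon_0)\min G .
\end{equation}
The preprocessing does not use $y$ and takes $\tO(np+n^\omega)$ operations. The rest of the algorithm takes

\textbf{(a)} $\tO\big(\delta^{-5}\epsilon^{-2}\,np\big)$ operations with Option I;

\textbf{(b)} $\tO\big(\delta^{-2}(np+n^\omega)\log(1/\epsilon)\big)$ operations with Option II.
\end{theorem}

\begin{remark}
The linear rate in \cite[Theorem 1(b)]{LHM} requires a mirror map that is smooth and strongly convex in $\ell_2$, which excludes every $\delta<1$. It also depends on the smallest nonzero singular value of $X$. Part (b) has neither restriction.
\end{remark}

\begin{remark}
The term $np$ is the size of a dense input. For $p=n$, problem \eqref{eq:target} is an arbitrary nonsingular linear system, for which $n^\omega$ is the best known cost. For fixed $\delta$, a polynomial improvement of the second term would therefore give a faster linear system solver. For $p\ge n^{\omega-1}$, the whole algorithm runs in time nearly linear in the input size.
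\end{remark}

\section{Further Consequences: Regression and Sparse Recovery}\label{sec:further}
We apply Theorem \ref{thm:main} in two ways. The first uses its dual guarantee.

\begin{corollary}\label{cor:reg}
Let $C\in\R^{p\times d}$ and $b\in\R^p$, with $[C,b]$ of full column rank, and let $\epsilon,\rho\in(0,\frac12]$. With probability at least $1-\rho$, one can find $\hat w$ such that
\[
\|C\hat w-b\|_r\le(1+\epsilon)\min_w\|Cw-b\|_r
\]
in $\tO(r^2(pd+d^\omega)\log(1/\epsilon))$ operations if $2\le r<\infty$, and in $\tO(\epsilon^{-2}(pd+d^\omega))$ operations if $r=\infty$.
\end{corollary}

For $1<r\le2$, such a bound is known, even with $pd$ replaced by the number of nonzero entries \cite{JLLS}. Together, the two results show that dense $\ell_r$ regression has the cost of least squares for every fixed $r\in(1,\infty)$.

The second application is sparse recovery, under the condition used in \cite{LHM}.

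\begin{definition}[$s$-good]
Let $1\le s\le p$ be an integer and $0\le\kappa<1/2$. The design $X$ is $s$-good with constant $\kappa$ if $\|v_I\|_1\le\kappa\|v\|_1$ for every $v\in\mathcal N(X)$ and every index set $I$ with $|I|\le s$.
\end{definition}

This is the null space property. It holds for some $\kappa<1/2$ exactly when $\ell_1$ minimization recovers every $s$-sparse vector \cite[Chapter 4]{FR}. It is unchanged when $X$ is multiplied on the left by any invertible matrix.

\begin{theorem}[Sparse Recovery]\label{thm:sparse}
Let $X$ be $s$-good with constant $\kappa$, put $\gamma=1-2\kappa$, and let $\xi,\rho\in(0,\frac12]$. Given $X$, $s$ and $\kappa$, one can preprocess $X$ in $\tO(np+n^\omega)$ operations so that the following holds. For any $\beta^o\in\R^p$, a decoder that receives $y=X\beta^o$ uses
\[
\tO\big(\gamma^{-7}\,np\log(1/\xi)\big)
\]
operations and returns $\hat\beta$ such that, with probability at least $1-\rho$,
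\begin{equation}\label{eq:sparse}
\|\hat\beta-\beta^o\|_1\le\xi\|\beta^o\|_1+512\,\gamma^{-2}\sigma_s(\beta^o).
\end{equation}
\end{theorem}

For an $s$-sparse truth the last term vanishes. The bound also covers noise: a perturbation of $y$ can be written as $Xv$, and applying \eqref{eq:sparse} to $\beta^o+v$ adds $\cO(\gamma^{-2}\|v\|_1)$ to the error.

The decoder alternates Option I with a thresholding step. Its analysis uses the fact that, for a sparse truth, the bias $\|\bd-\beta^o\|_1$ is exponentially small in $1/\delta$ (Lemma \ref{lem:bias}). The corresponding bound in \cite[Theorem 2]{LHM} is linear in $\delta$ as $\delta\to0$.

\section{Conclusions and Future Research}\label{sec:concl}
On dense designs, the minimum $\ell_{1+\delta}$ norm interpolant can be computed within the best known time for the minimum $\ell_2$ norm interpolant, up to logarithms and a factor $\delta^{-2}$. The null space property with a fixed constant, and nothing else, gives sparse recovery at the cost of least squares. These are operation counts in exact arithmetic. The constants are large, and we have not tested the method numerically.

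Several questions remain. First, can $np$ be replaced by the number of nonzero entries of $X$? Our hash tables add up many columns and so lose their sparsity.

Second, the case $\delta=0$ at high accuracy is a linear program. We treat it only for sparse solutions of $s$-good systems, since Theorem \ref{thm:main} is polynomial in $1/\delta$.

Third, an analysis in finite precision is needed for an implementation. The word length will have to grow with the logarithm of the condition number.

Finally, Proposition \ref{prop:inner} allows any quadratic form $M\succeq M_0$. It may therefore be useful for other mirror maps and for generalized linear models.

\appendix
\section{Comparison with earlier work}\label{app:compare}
We compare our results with the closest ones known to us. In this appendix, logarithmic factors are omitted and the design is dense.

\textbf{Difference in assumption:}
Thresholding methods recover sparse vectors in nearly linear time under the restricted isometry property \cite{BD}. This extends to designs with bounded entries that contain a restricted isometry among their rows \cite{KLLST}.
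First order methods apply to general $s$-good designs, but their cost is polynomial in a condition measure of $X$ \cite{RBA,JKN,CJST}.
Iteratively reweighted least squares converges linearly under a null space property alone, with a global bound of order $p$ least squares problems per digit \cite{KMS}.
Theorem \ref{thm:sparse} assumes only $s$-goodness.

\textbf{Comparing the cost of sparse recovery:}
Linear programming gives $np+n^{2.5}$ \cite{BLLSSSW}, or $p^\omega$ for the current value of $\omega$ \cite{CLS}. These bounds apply to all linear programs, and they contain logarithms of quantities that depend on the data.
The first is already nearly linear when $p\ge n^{1.5}$. Our total cost $np+n^\omega$ is polynomially smaller than both when $n^{1+c}\le p\le n^{1.5-c}$ for a constant $c>0$. Moreover, our term $n^\omega$ is paid only once for a given design.

\textbf{Comparing the cost of $\ell_r$ regression:}
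Consider a $p\times n$ problem with fixed $r>2$.
Iterative refinement gives $p^{\max\{\omega,7/3\}}$ \cite{AKPS}.
The method of \cite{JLS} solves $n^{(r-2)/(3r-2)}$ weighted least squares problems.
Row sampling \cite{CP} and homotopy with accelerated variance reduction \cite{BCLL} give nearly linear time when $p\ge n^{\Omega(r)}$.
The interior point method of \cite{LPTWY} takes $np+n^6\sqrt p$ operations.
Corollary \ref{cor:reg} gives nearly linear time for every fixed $r$ as soon as $p\ge n^{\omega-1}$.

\textbf{Sources of the techniques:}
Ellipsoidal rounding before a first order method is due to Nesterov \cite{Nes}. The averaging argument in Lemma \ref{lem:lewis} is from \cite{CCLY,JLS}.
Sampling one row and one column per step goes back to \cite{GK,CHW}, and the randomized Hadamard transform \cite{AC} was used in this context in \cite{JKN}.
Tracking a product $A^Tz_t$ by heavy hitters on dyadic intervals, with exact verification to handle adaptivity, comes from interior point methods \cite{BLSS,BLLSSSW}. A related data structure for matrix games appears in \cite{CJJS}.
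The outer loop and Lemma \ref{lem:scalar} are a version of iterative refinement \cite{AKPS}.
Lemma \ref{lem:bias} parallels the exponential convergence of the exponential penalty in linear programming \cite{CSM}.

If the preconditioned design were formed explicitly, at cost $pn^{\omega-1}$, a sampling method such as \cite{CHW} could be run on it directly.
The new step is Proposition \ref{prop:inner}. It shows that the preconditioner can be applied through rank one samples, and that the resulting trajectory moves so little that it can be tracked from the original design in $\tO(np)$ operations.

\section{Lemmas}\label{app:lem}
The first two lemmas are known results. The others are proved here.

\begin{lemma}[\cite{DMMW,CLMMPS,BH}]\label{lem:nla}
Let $c_1,\ldots,c_p$ span $\R^n$, and let $M'=\sum_jc_jc_j^T$ and $\ell_j=\|c_j\|_{M'^{-1}}^2$. In $\tO(np+n^\omega)$ operations, with failure probability at most $\rho$, one can compute a preconditioner for $M'$ and numbers $\tilde\ell_j\in[\ell_j,2\ell_j]$ for all $j$.
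\end{lemma}
The leverage scores $\ell_j$ lie in $[0,1]$ and sum to $n$.

\begin{lemma}[CountSketch \cite{CCF}]\label{lem:cs}
Assign each $j\in\{1,\ldots,p\}$ independently to one of $k$ buckets, uniformly at random, and give it an independent random sign $\varsigma_j$. For a fixed $f\in\R^p$, estimate $f_j$ by $\varsigma_j\sum_{j'}\varsigma_{j'}f_{j'}$, where the sum runs over the bucket of $j$. Let $\hat f_j$ be the median of an odd number $R$ of independent such estimates. Then
\[
\mathbb P\big(|\hat f_j-f_j|>2\|f\|_2/\sqrt k\big)\le e^{-R/8}.
\]
\end{lemma}
Indeed, each estimate is unbiased with variance at most $\|f\|_2^2/k$, so the inequalities of Chebyshev and Hoeffding give the bound.

\begin{lemma}\label{lem:lewis}
In $\tO(np+n^\omega)$ operations, with failure probability at most $\rho$, one can compute a probability vector $\mu$ satisfying \eqref{eq:lewis}. For such a $\mu$ and every $u\in\R^n$,
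\begin{equation}\label{eq:round}
\|u\|_{M_0}\le\|X^Tu\|_r\le\sqrt{6n}\,\|u\|_{M_0},\qquad\|A^Tu\|_2^2\le3p\,\|u\|_{M_0}^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $w\in(0,\infty)^p$, let $\ell_j(w)$ be the leverage scores of the vectors $w_j^{1/2-1/r}X_j$. Since $1/(x^TM^{-1}x)=\min\{u^TMu:x^Tu=1\}$ for $M\succ0$ and $x\neq0$, we have
\[
\log\frac{\ell_j(w)}{w_j}=-\frac2r\log w_j-\log\min_{u:\,X_j^Tu=1}\ \sum_kw_k^{1-2/r}(X_k^Tu)^2 .
\]
The minimum is positive and concave in $w$. Hence the left side is convex in $w$.

Start from $w^1_j=n/p$ and set $w_j^{k+1}=\tilde\ell_j(w^k)+n/p$ for $k=1,\ldots,K$, where $K=\lceil\log_2(3p)\rceil$ and $\tilde\ell$ comes from Lemma \ref{lem:nla} with failure probability $\rho/K$. Then $n/p\le w_j^k\le3$ and $\|w^k\|_1\le3n$. For $\bar w=\frac1K\sum_{k\le K}w^k$, convexity gives
\[
\log\frac{\ell_j(\bar w)}{\bar w_j}\le\frac1K\sum_{k=1}^K\log\frac{w_j^{k+1}}{w_j^k}\le\frac{\log(3p)}K\le\log2 .
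\]
Take $\mu=\bar w/\|\bar w\|_1$. Then $\mu_j\ge1/(3p)$. Leverage scores are invariant under a common scaling, so $\mu_j\|a_j\|^2_{M_0^{-1}}=\ell_j(\mu)=\ell_j(\bar w)\le2\bar w_j\le6n\mu_j$. This proves \eqref{eq:lewis}.

The quantities $\|u\|_{M_0}$ and $\|X^Tu\|_r$ are the $L_2(\mu)$ and $L_r(\mu)$ norms of $A^Tu$. By \eqref{eq:lewis}, $\|A^Tu\|_\infty\le\sqrt{6n}\|u\|_{M_0}$ and $1\le3p\mu_j$. These facts give \eqref{eq:round}.
\end{proof}

\begin{lemma}\label{lem:scalar}
For real $x,t$, let $D(x,t)=\phi(x+t)-\phi(x)-\phi'(x)t$. With the convention $0^0=1$,
\begin{align}
D(x,t)&\ge\max\Big\{\frac12|x|^{r-2}t^2,\ \frac2r\Big|\frac t2\Big|^r\Big\},\label{eq:low}\\
D(x,t)&\le\frac r2(|x|+|t|)^{r-2}t^2\le2r|x|^{r-2}t^2+\frac1r|rt|^r.\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
The function $z\mapsto z^{r/2}/r$ is convex on $[0,\infty)$. Its tangent at $z=x^2$ gives $\phi(x+t)\ge\phi(x)+\frac12|x|^{r-2}(2xt+t^2)$, which is the first lower bound. Clarkson's inequality and the convexity of $\phi$ give
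\[
\phi(x+t)+\phi(x)\ge2\phi(x+t/2)+2\phi(t/2)\ge2\phi(x)+\phi'(x)t+2\phi(t/2),
\]
which is the second. The first upper bound is Taylor's theorem. For the last one, if $(r-1)|t|\le|x|$ then $(|x|+|t|)^{r-2}\le e|x|^{r-2}$, and otherwise $|x|+|t|\le r|t|$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $y\ne0$ and $V=\|\bd\|_q^q$.

\textbf{(a)} We have $\min G=-V/q$ and $\|\bd\|_q=\max\{\langle y,u\rangle:\|X^Tu\|_r\le1\}$.

\textbf{(b)} If $G(u)-\min G\le\delta\epsilon^2V/4$ with $0<\epsilon\le1$, then $\|\beta(u)-\bd\|_q\le\epsilon\|\bd\|_q$.

\textbf{(c)} If $G(u)\le0$, then $\|X^Tu\|_r^r\le2rV$.

\textbf{(d)} If the preprocessing succeeds, then $\nu=\sqrt2\|P_0^Ty\|_2$ satisfies $\|\bd\|_q\le\nu\le\sqrt{12n}\|\bd\|_q$.
\end{lemma}
\begin{proof}
(a) Since $X$ has rank $n$, the function $G$ has a minimizer $u^*$. It satisfies $X\beta(u^*)=y$ and $\nabla\psi(\beta(u^*))=X^Tu^*$. These are the optimality conditions of \eqref{eq:target}, so $\beta(u^*)=\bd$. Both claims follow from $\langle y,u\rangle=\langle\bd,X^Tu\rangle$ and the inequalities of Young and H\"older, which are equalities at $u^*$.

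(b) Put $v=\beta(u)-\bd$ and $w_j=|\bd_j|+|v_j|$. By (a) and the equality case of Young's inequality,
\[
G(u)-\min G=\psi(\bd)-\psi(\beta(u))-\langle\nabla\psi(\beta(u)),\bd-\beta(u)\rangle .
\]
The function $|t|^q/q$ has an absolutely continuous derivative, and its second derivative is at least $\delta w_j^{q-2}$ almost everywhere on $[-w_j,w_j]$. Therefore
\[
G(u)-\min G\ge\frac\delta2\sum_{j:\,w_j>0}w_j^{q-2}v_j^2\ge\frac\delta2\|v\|_q^2\,\|w\|_q^{q-2},
\]
where the last step is H\"older's inequality. With $x=\|v\|_q/\|\bd\|_q$, the right side is at least $\frac\delta2Vx^2/(1+x)$. Hence $x^2/(1+x)\le\epsilon^2/2\le\epsilon^2/(1+\epsilon)$, and so $x\le\epsilon$.

(c) We have $\|X^Tu\|_r^r\le r\langle y,u\rangle\le r\|\bd\|_q\|X^Tu\|_r$. Thus $\|X^Tu\|_r^r\le r^qV$, and $r^{q-1}=r^{1/(r-1)}\le2$.

(d) By (a) and \eqref{eq:round}, $\|\bd\|_q\le\|y\|_{M_0^{-1}}\le\sqrt{6n}\|\bd\|_q$. Since $P_0$ is a preconditioner for $M_0$, we also have $\|y\|_{M_0^{-1}}\le\nu\le\sqrt2\|y\|_{M_0^{-1}}$.
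\end{proof}

\section{Proof for Proposition \ref{prop:inner}}
\begin{proof}
Steps 1--3 analyze the \emph{ideal run}, in which the vectors $\bar\theta_t$ of \eqref{eq:lazy} are supplied at no cost. Step 4 implements it.

\textbf{Step 1: the preconditioned geometry.}
We have $\|Pc\|_M=\|c\|_2$ for all $c$. Write $h^*=Pc^*$. Then $\|c^*\|_2\le1$ and $\langle\bar g,c^*\rangle=1/\|P^Tg\|_2$. With $v^*=\Pi c^*$, it follows that
\[
h^*=h_0+Bv^*,\qquad\|h_0\|_M\le1,\qquad\|v^*\|_2\le1 .
\]
Also $\langle g,h_0\rangle=1$ and $B^Tg=0$. Hence $\langle g,z_T\rangle=\eta T=1/r$, which is the first claim in \eqref{eq:inner}.

Since $M\succeq M_0$, \eqref{eq:lewis} gives $\|B^Ta_j\|_2^2\le\|a_j\|_{M^{-1}}^2\le6n$ and $|a_j^Th_0|\le\sqrt{6n}\le\Lambda$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:flat}
|a_j^Tb_i|\le\Lambda\quad\text{for all }i,j,
\end{equation}
except with probability $4np\exp(-\Lambda^2/(12n))=1/10$. In Steps 2 and 3 we condition on signs for which \eqref{eq:flat} holds, and $\E_t$ denotes expectation given the first $t$ steps.

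Put $v_t=-B^Tm_t$. This vector is used only in the analysis. The updates become
\[
z_{t+1}-z_t=\eta\big(h_0+(\chi_i^Tv_t)B\chi_i\big),\qquad v_{t+1}-v_t=-\eta B^T\zeta_t .
\]
By \eqref{eq:frame} and the definition of $\zeta_t$,
\begin{equation}\label{eq:means}
\E_t[z_{t+1}-z_t]=\eta(h_0+Bv_t),\qquad\E_t\zeta_t=\nabla\Phi(z_t),\qquad\E_t(\chi_i^Tv_t)^2=\|v_t\|_2^2 .
\end{equation}

\textbf{Step 2: a Lyapunov function.}
Define
\[
W_t=1+\tfrac12\|v_t-v^*\|_2^2+\Phi(z_t),
\]
and let $t_*$ be the first $t\le T$ with $W_t>112$, or $t_*=\infty$ if there is none. Fix $t<\min\{t_*,T\}$. Then $\|v_t\|_2\le16$. Let $x=\|X^Tz_t\|_r$, which is the $L_r(\mu)$ norm of $\theta_t$. We have $\max\{1,x\}^r\le rW_t$. For $0\le k\le r$, the inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:moment}
\sum_j\mu_j\Big(|\theta_{t,j}|+\frac2r\Big)^k\le\Big(x+\frac2r\Big)^k\le e^2\max\{1,x\}^r\le e^2rW_t .
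\end{equation}

Let $Z_t=\sum_j\mu_j(|\bar\theta_{t,j}|+1/r)^{r-1}$ be the normalizing constant of $\pi$. By \eqref{eq:lazy}, $\zeta_t$ equals $a_j$ times a number of absolute value at most $Z_t$. By \eqref{eq:lazy} and \eqref{eq:moment}, $Z_t\le e^2rW_t$. Thus $\|B^T\zeta_t\|_2^2\le6n\cdot112e^4r^2W_t$. Using $r\eta=1/T$, we get
\begin{equation}\label{eq:kinetic}
\E_t\tfrac12\|v_{t+1}-v^*\|_2^2\le\tfrac12\|v_t-v^*\|_2^2-\eta\langle\nabla\Phi(z_t),B(v_t-v^*)\rangle+\frac{336e^4n}{T^2}W_t .
\end{equation}

Next, by \eqref{eq:flat}, for every $j$,
\[
|\theta_{t+1,j}-\theta_{t,j}|\le\eta\Lambda(1+|\chi_i^Tv_t|).
\]
The right side is at most $17\eta\Lambda\sqrt n\le1/r$. By \eqref{eq:means}, its conditional second moment is at most $289\eta^2\Lambda^2$. The first bound in \eqref{eq:up}, and \eqref{eq:moment} with $k=r-2$, now give
\begin{equation}\label{eq:potential}
\E_t\Phi(z_{t+1})\le\Phi(z_t)+\eta\langle\nabla\Phi(z_t),h_0+Bv_t\rangle+\frac{289e^2\Lambda^2}{2T^2}W_t .
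\end{equation}

Add \eqref{eq:kinetic} and \eqref{eq:potential}. The inner products with $Bv_t$ cancel, and the remaining first order term is
\[
\eta\langle\nabla\Phi(z_t),h^*\rangle\le\eta\,x^{r-1}\|X^Th^*\|_r\le\eta rW_t=W_t/T .
\]
Since $n\le\Lambda^2/12$, the two second order terms sum to at most $3000\Lambda^2W_t/T^2\le W_t/T$. Hence $\E_tW_{t+1}\le(1+2/T)W_t$ before time $t_*$. As $W_0\le3/2$, we obtain $\E W_{T\wedge t_*}\le\frac32e^2$, and so
\[
\mathbb P(t_*\le T)\le\frac{3e^2}{224}<\frac1{10}.
\]
On the event $t_*=\infty$, we have $\|X^Tz_T\|_r\le(112r)^{1/r}\le\sqrt{224}<15$. This is the third claim in \eqref{eq:inner}.

\textbf{Step 3: the movement of the trajectory.}
Let $d_J'$ be the increment of the stopped process $z_{t\wedge t_*}$ over a dyadic interval $J$. In the norm $\|\cdot\|_M$, the conditional mean of one step is at most $17\eta$. Since $\|B\chi_i\|_M^2\le n$, its conditional variance is at most $256n\eta^2$. Martingale differences are orthogonal, so
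\[
\E\|d'_J\|_M^2\le2(17\eta|J|)^2+512n\eta^2|J|\le\frac{600|J|}{r^2T}.
\]
There are $L$ possible lengths, and the dyadic intervals of each length partition $(0,T]$. By Markov's inequality, each of the bounds
\begin{equation}\label{eq:move}
\|z_{T\wedge t_*}\|_M^2\le\frac{6000}{r^2},\qquad\sum_{J\text{ dyadic}}\|d'_J\|_M^2\le\frac{6000L}{r^2}
\end{equation}
fails with probability at most $1/10$. When $t_*=\infty$, the stopped process is the original one. The first bound then gives $\|h\|_M\le80$, which is the second claim in \eqref{eq:inner}.

\textbf{Step 4: implementation.}
Computing $B$ and $h_0$ takes $\cO(n^2)$ operations. All the $b_i$ are obtained in $\cO(n^2\log(2n))$ operations by the fast Walsh--Hadamard transform. We also store $P^{-1}z_t$, whose increment is
\[
\eta\big(\bar g/\|P^Tg\|_2-(b_i^Tm_t)\,\Pi\chi_i\big).
\]
This takes $\cO(n)$ operations per step, and it lets us evaluate any $\|d_J\|_M$ in $\cO(n)$ operations. Given the vectors $\cH_\tau(A^Td_J)$, one step takes $\cO(Lp)$ operations. It remains to compute these vectors, each at the end of its interval.

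Let $R$ be the least odd integer with $R\ge8\log(20Tp)$. For each power of two $k<2p$, draw $R$ hash tables with $k$ buckets as in Lemma \ref{lem:cs}, independently of all other randomness. For each bucket, store the signed sum of its columns $a_j$. This takes $\cO(npR\log p)$ operations. Afterwards, for any $d\in\R^n$ and any of these $k$, all $p$ median estimates of $f=A^Td$ can be computed in $\cO(R(nk+p))$ operations.

For a dyadic interval $J$, put $f=A^Td_J$ and $k_J=192p\|d_J\|_M^2/\tau^2$. By \eqref{eq:round}, $k_J\ge64\|f\|_2^2/\tau^2$. If $k_J\ge p$, compute $\cH_\tau(f)$ directly. Otherwise, estimate $f$ from the smallest tables with $k\ge k_J$. Evaluate $f_j=a_j^Td_J$ exactly for each $j$ with $|\hat f_j|\ge\tau/2$, and keep the entries with $|f_j|\ge\tau$.

Call the query \emph{correct} if it is answered directly or if $\|\hat f-f\|_\infty\le\tau/4$. In the latter case, every $j$ with $|f_j|\ge\tau$ is evaluated. Moreover, every evaluated $j$ has $|f_j|\ge\tau/4$, so there are at most $k_J$ of them. A correct query therefore returns exactly $\cH_\tau(f)$, in $\cO(R(nk_J+p))$ operations.

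The ideal run does not use the tables, so its fewer than $2T$ queries are independent of them. By Lemma \ref{lem:cs}, all these queries would be correct, except with probability $2Tp\,e^{-R/8}\le1/10$. Couple the implemented run with the ideal run by using the same signs in $\chi$ and the same uniform random numbers to sample $i$ and $j$. If all queries of the ideal run are correct, induction on $t$ shows that the two runs coincide.

We have excluded five events, each of probability at most $1/10$. Outside them, \eqref{eq:inner} holds, and \eqref{eq:move} gives
\[
\sum_Jk_J=192pr^2L^2\sum_J\|d_J\|_M^2=\cO(pL^3).
\]
The total cost is then $\cO(npRL^3+npR\log p+Tp(R+L))=np\log^{\cO(1)}p$. Finally, we stop the run and return $0$ if it exceeds this budget. This does not affect the successful runs.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}
\begin{proof}
If $y=0$, the algorithm returns $u=0$ and $\hat\beta=0=\bd$. Let $y\ne0$ and $V=\|\bd\|_q^q$, and assume that the preprocessing succeeds. Write $\mathcal E(u)=G(u)-\min G$. The acceptance test ensures that $G(u)$ never increases, so $G(u)\le0$ throughout.

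We show that $\mathcal E(u)\le\Delta$ at the start of every phase and at termination, with probability at least $1-\rho/2$. Initially, Lemma \ref{lem:dual} gives $\mathcal E(0)=V/q$ and $V\le\Delta\le12nV$. Consider a phase that starts with $\mathcal E(u)\le\Delta$ and is executed, and a snapshot $u$ in it with $\mathcal E(u)>\Delta/2$. In Option II, assume for now that the new preconditioner is computed correctly.

\textbf{Step 1: the hypothesis of Proposition \ref{prop:inner} holds.}
Let $u^*$ minimize $G$. By convexity, $\langle-\nabla G(u),u^*-u\rangle\ge\mathcal E(u)>\Delta/2$. Hence there is $h_1=t(u^*-u)$, with $0<t<1$, such that $\langle-\nabla G(u),h_1\rangle=\Delta/2$. Convexity also gives $G(u+h_1)\le G(u)$, that is,
\[
\sum_jD(X_j^Tu,X_j^Th_1)\le\Delta/2 .
\]
By \eqref{eq:low},
\[
\|h_1\|_{H_u}^2\le\Delta,\qquad\|X^Th_1\|_r\le2(r/4)^{1/r}\lambda\le2.2\lambda .
\]
In both options, $M=(PP^T)^{-1}$ satisfies $M_0\preceq M\preceq2(M_0+\lambda^2H_u/\Delta)$. By \eqref{eq:round}, $\|h_1\|_M^2\le2(2.2^2+1)\lambda^2\le16\lambda^2$. Since $g=-(8\lambda/\Delta)\nabla G(u)$, the vector $h^*=h_1/(4\lambda)$ satisfies the hypothesis of Proposition \ref{prop:inner}.

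\textbf{Step 2: a successful inner loop makes progress.}
Suppose that $h$ satisfies \eqref{eq:inner}. By \eqref{eq:up} and $\lambda^r=\Delta$,
\begin{equation}\label{eq:descent}
\frac{G(u+\alpha\lambda h)-G(u)}\Delta\le-\frac\alpha8+2r\alpha^2\,\frac{\lambda^2\|h\|_{H_u}^2}\Delta+\frac{(15r^2\alpha)^r}r .
\end{equation}
In both options $r^2\alpha\le10^{-6}$. The last term is therefore at most $15r\alpha(15\cdot10^{-6})^{r-1}\le\alpha/32$.

In Option II, $\lambda^2\|h\|_{H_u}^2/\Delta\le\|h\|_M^2\le6400$. The middle term is then at most $12800r\alpha^2\le\alpha/32$.

In Option I, the point $u'$ at the start of the phase did not pass the stopping test. Thus $V/q=|G(u')|+\mathcal E(u')\le2\Delta/\epsilon_0$. Lemma \ref{lem:dual}(c) gives $\|X^Tu\|_r^r/\Delta\le8r/\epsilon_0$. By H\"older's inequality,
\[
\frac{\lambda^2\|h\|_{H_u}^2}\Delta\le\Big(\frac{\|X^Tu\|_r^r}\Delta\Big)^{1-2/r}\|X^Th\|_r^2\le\frac{1800r^3}{\epsilon_0}.
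\]
The middle term of \eqref{eq:descent} is then at most $3600r^4\alpha^2/\epsilon_0\le\alpha/32$.

In either option, the step is accepted and decreases $G$ by at least $\alpha\Delta/16$.

\textbf{Step 3: all phases succeed.}
While $\mathcal E(u)>\Delta/2$, each snapshot makes this progress with conditional probability at least $\frac56\cdot\frac12>\frac13$. At most $\lceil8/\alpha\rceil\le N/6$ such successes are needed to reach $\mathcal E(u)\le\Delta/2$. By Chernoff's bound, the phase fails to reach it with probability at most $e^{-N/24}\le\rho/(2S)$. A union bound over the phases proves the claimed invariant.

If all $S$ phases are executed, then at the end $\Delta\le\epsilon_0V/4$ and $|G(u)|\ge V/2-\Delta\ge V/4$. So, however the loop ends,
\[
\mathcal E(u)\le\Delta\le\epsilon_0|G(u)|\le\epsilon_0V/q .
\]
This is the second claim in \eqref{eq:main}. The first follows from Lemma \ref{lem:dual}(b).

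\textbf{Step 4: cost.}
The preprocessing is covered by Lemmas \ref{lem:nla} and \ref{lem:lewis}. There are at most $SN$ snapshots. Each takes $\tO(np)$ operations for the residual, the inner loop and the acceptance test. In Option II, each takes $\tO(np+n^\omega)$ more: the matrix $M_0+\lambda^2H_u/\Delta$ is a weighted sum of the $X_jX_j^T$ with known positive weights, so Lemma \ref{lem:nla} applies without forming it. Finally, $r\le2/\delta$ and $S=\cO(\log(n/(\delta\epsilon)))$, while $1/\alpha=\cO(\delta^{-5}\epsilon^{-2})$ in Option I and $1/\alpha=\cO(\delta^{-2})$ in Option II.
\end{proof}

The success of the preprocessing is an event that does not involve $y$. The proof shows that, given this event, the rest of the algorithm succeeds with probability at least $1-\rho/2$ for any $y$. One preprocessing can thus be reused for adaptively chosen responses.

\section{Proof of Corollary \ref{cor:reg}}
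\begin{proof}
Let $r<\infty$. Delete the zero rows of $[C,b]$, and take $n=d+1$, $X=[C,-b]^T$, $y=(0,\ldots,0,1)^T$ and $\delta=1/(r-1)$. The optimal value $\mathrm{Opt}=\min\{\|X^Tu\|_r:u_n=1\}$ is positive. By Lemma \ref{lem:dual}(a), $\|\bd\|_q=1/\mathrm{Opt}$ and $\min G=-\mathrm{Opt}^{-q}/q$.

Run Option II. On success, $G(u)<0$, so $u_n>0$. By \eqref{eq:main} and Young's inequality,
\[
\frac{1-\epsilon_0}q\,\mathrm{Opt}^{-q}\le u_n-\frac1r\|X^Tu\|_r^r\le\frac1q\Big(\frac{u_n}{\|X^Tu\|_r}\Big)^q .
\]
Thus $\hat w=(u_1,\ldots,u_d)^T/u_n$ satisfies $\|C\hat w-b\|_r\le\mathrm{Opt}/(1-\epsilon_0)\le(1+\epsilon)\mathrm{Opt}$.

For the $\ell_\infty$ problem, apply this with exponent $r=4\epsilon^{-1}\log p$ and accuracy $\epsilon/4$. Since $\|v\|_\infty\le\|v\|_r\le e^{\epsilon/4}\|v\|_\infty$ on $\R^p$, the approximation factor is at most $e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}
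We first bound the bias of the minimum mirror interpolant.

\begin{lemma}\label{lem:bias}
Let $X$ be $s$-good with constant $\kappa$, let $\gamma=1-2\kappa$, and let $y=X\beta^o$ for an arbitrary $\beta^o\in\R^p$. Then
\[
\|\bd-\beta^o\|_1\le\frac4\gamma\sigma_s(\beta^o)+\frac{2p}\gamma\,e^{-\gamma/(2\delta)}\|\beta^o\|_1 .
\]
\end{lemma}
\begin{proof}
The case $\beta^o=0$ is trivial, so by scaling we may assume $\|\beta^o\|_1=1$. Write $\beta=\bd$, $v=\beta-\beta^o\in\mathcal N(X)$ and $c=\nabla\psi(\beta)\in\col(X^T)$. Then $\langle c,v\rangle=0$. Also $\|\beta\|_\infty\le\|\beta\|_q\le\|\beta^o\|_q\le1$, so $|c_j|=|\beta_j|^\delta\le1$.

Let $t=1-\gamma/2$. Considering the cases $|\beta_j|\ge t^{1/\delta}$ and $|\beta_j|<t^{1/\delta}$ shows that $c_j\beta_j\ge t|\beta_j|-t^{1/\delta}$. Therefore
\[
c_jv_j\ge t|v_j|-2|\beta^o_j|-t^{1/\delta}.
\]
Let $I$ index the $s$ entries of $\beta^o$ that are largest in absolute value. Use the last inequality for $j\notin I$, and $c_jv_j\ge-|v_j|$ for $j\in I$. Summing gives
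\[
2\sigma_s(\beta^o)+pt^{1/\delta}\ge t\|v_{I^c}\|_1-\|v_I\|_1\ge\Big(1-\frac\gamma2\Big)\|v\|_1-2\|v_I\|_1\ge\frac\gamma2\|v\|_1 .
\]
The claim follows from $t\le e^{-\gamma/2}$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:sparse}]
Take
\[
\delta=\frac\gamma{4\log(128p/\gamma^2)},\qquad\epsilon=\frac\gamma{64},\qquad K=\Big\lceil\log_2\frac{8\sqrt{12n}}\xi\Big\rceil .
\]
Run the preprocessing of Algorithm \ref{alg:outer} once, with failure probability $\rho/2$.

\textbf{The decoder.}
Put $\nu=\sqrt2\|P_0^Ty\|_2$, $R_k=2^{3-k}\nu$ and $\beta^0=0$. If $y=0$, return $0$. Otherwise, for $k=0,\ldots,K-1$, run Option I on the response $y-X\beta^k$, with accuracy $\epsilon$ and failure probability $\rho/(2K)$. Call its output $\hat v^k$, and form
\[
\tilde\beta^{k}=\cH_{R_k/(3s)}(\beta^k+\hat v^k).
\]
Set $\beta^{k+1}=\tilde\beta^k$ if $\|\tilde\beta^k-\beta^k\|_1\le\frac32R_k$, and $\beta^{k+1}=\beta^k$ otherwise. Return $\hat\beta=\beta^K$.

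By Theorem \ref{thm:main}(a), the cost is $\tO(K\delta^{-5}\epsilon^{-2}np)=\tO(\gamma^{-7}np\log(1/\xi))$. With probability at least $1-\rho$, the preprocessing and all $K$ runs succeed. We assume this from now on.

\textbf{Accuracy of one run.}
Let $s'=\min\{p,\lfloor(1+\gamma/2)s\rfloor\}$. Averaging the $s$-goodness inequality over the $s$-element subsets of a set of size $s'$ gives the same inequality for that set with constant $\kappa s'/s\le(1-\gamma/2)/2$. So Lemma \ref{lem:bias} applies with $s'$ and $\gamma/2$ in place of $s$ and $\gamma$. For $v\in\R^p$, let $v^{(\delta)}$ be the minimum mirror interpolant of the response $Xv$. Our choice of $\delta$ gives
\begin{equation}\label{eq:bias2}
\|v^{(\delta)}-v\|_1\le\frac8\gamma\sigma_{s'}(v)+\frac\gamma{32}\|v\|_1 .
\end{equation}
It also gives $p^{1/r}\le2$, so that $\|\cdot\|_1\le2\|\cdot\|_q$. Since $\|v^{(\delta)}\|_q\le\|v\|_1$, a successful run on the response $Xv$ returns $\hat v$ with
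\begin{equation}\label{eq:onerun}
\|\hat v-v\|_1\le\frac8\gamma\sigma_{s'}(v)+\frac\gamma{16}\|v\|_1 .
\end{equation}

\textbf{The initial radius.}
Let $\sigma=\sigma_s(\beta^o)$ and $R_*=128\sigma/\gamma^2$. Let $I$ index the $s$ entries of $\beta^o$ that are largest in absolute value. By \eqref{eq:bias2} with $v=\beta^o$, and by Lemma \ref{lem:dual}(d),
\begin{equation}\label{eq:start}
\|\beta^o\|_1\le2\|\bd\|_1+\frac{16\sigma}\gamma\le4\nu+\frac{16\sigma}\gamma\le\max\{R_0,R_*\}.
\end{equation}
This also holds when $y=0$, and proves the theorem in that case. For $y\neq0$, Lemma \ref{lem:dual}(d) further gives $R_0\le8\sqrt{12n}\|\beta^o\|_1$, so $R_K\le\xi\|\beta^o\|_1$.

\textbf{Induction.}
Consider the property
\begin{equation}\label{eq:inv}
\|\beta^k-\beta^o\|_1\le R_k,\qquad|\mathrm{supp}(\beta^k)\setminus I|\le\gamma s/2 .
\end{equation}
By \eqref{eq:start}, it holds for $k=0$ if $R_0\ge R_*$. We claim that it passes from $k$ to $k+1$ whenever $R_k\ge R_*$.

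Indeed, $v=\beta^o-\beta^k$ agrees with $\beta^o$ outside $I\cup\mathrm{supp}(\beta^k)$, a set of size at most $s'$. Hence $\sigma_{s'}(v)\le\sigma\le\gamma^2R_k/128$. By \eqref{eq:onerun}, the vector $w=\beta^k+\hat v^k$ satisfies
\[
\|w-\beta^o\|_1\le\frac{\gamma R_k}8,\qquad\|w_{I^c}\|_1\le\frac{\gamma R_k}8+\sigma\le\frac{\gamma R_k}6 .
\]
So at most $\gamma s/2$ entries outside $I$ survive the threshold $R_k/(3s)$. Thresholding increases the error of an entry $j\in I$ by at most $R_k/(3s)$, and that of an entry $j\notin I$ by at most $|\beta_j^o|$. Therefore
\[
\|\tilde\beta^k-\beta^o\|_1\le\frac{\gamma R_k}8+\sigma+\frac{R_k}3\le\frac{R_k}2 .
\]
In particular, $\tilde\beta^k$ is accepted, and \eqref{eq:inv} holds for $k+1$.

If $R_{K-1}\ge R_*$, we conclude that $\|\hat\beta-\beta^o\|_1\le R_K\le\xi\|\beta^o\|_1$. Otherwise, let $k<K$ be the first index with $R_k<R_*$. Then $\|\beta^k-\beta^o\|_1\le R_*$, by \eqref{eq:inv} if $k\ge1$ and by \eqref{eq:start} if $k=0$. The acceptance rule limits all later moves to a total of $\frac32\sum_{l\ge k}R_l\le3R_*$. Thus $\|\hat\beta-\beta^o\|_1\le4R_*=512\sigma/\gamma^2$. In both cases \eqref{eq:sparse} holds.
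\end{proof}

\end{document}
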